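# Monte Carlo methods for elliptic PDE constrained optimization under uncertainty with vanishing control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monte Carlo approximations of risk-neutral linear-quadratic control problems with a bounded convex control set. The state equation is uniformly elliptic, and its symmetric random coefficients are merely measurable. We determine how the worst-case error depends jointly on the sample size $n$ and the control cost $\alpha\in[0,1]$. For square integrable loads, the expected excess cost is $O(\min\{n^{-2/3},\alpha^{-1/2}n^{-1}\})$ in every space dimension, and no estimator does better in the worst case. For bounded loads and $\alpha=0$, the minimax rate is $n^{-2/3}$ in dimensions three and higher and $n^{-3/4}$ in dimension one. On the unit square it is $n^{-2/3}(\log n)^{-1/3}$ if the ellipticity ratio $L/\gamma$ is below $4$, and $n^{-2/3}(\log n)^{-\frac23\sqrt{\gamma/L}+o(1)}$ otherwise.

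*Keywords:* random elliptic PDE, stochastic optimization, Monte Carlo, bang-bang control, minimax rates, higher integrability

## 1. Introduction

The convergence theory of sampling methods in PDE constrained optimization largely rests on the control cost $\frac\alpha2\|z\|^2$. Hoffhues, Römisch and Surowiec [6] use it to obtain quadratic growth and quantitative stability. Römisch and Surowiec [11] then show that empirical optimal values and solutions converge in mean at the rate $n^{-1/2}$ if the data are smooth in a finite-dimensional random parameter. Their stability estimates for solutions carry the factors $2\sqrt{2/\alpha}$ and $8/\alpha$. In applications $\alpha$ is often small or zero. We therefore ask how much of this blow-up is real, and which rate survives at $\alpha=0$.

Two works come closest. Milz [9] removes the smoothness assumption and bounds the mean square error of the controls by $C\alpha^{-2}n^{-1}$. He also shows that the corresponding tail bound is essentially optimal for abstract strongly convex programs. Milz and Walter [10] allow $\alpha=0$. Their general estimate involves covering numbers and is not faster than $n^{-1/2}$. They reach an excess cost of order $n^{-1}$ under an additional growth condition at the solution, such as occurs in regular bang-bang problems. For general convex programs in Hilbert space, unregularized sampling need not converge at all [12].

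We show that uniform ellipticity alone gives better rates, and that these rates are optimal. Let $m$ be the space dimension, let $\gamma<L$ be the ellipticity bounds, and put $\ell=\log(e/\alpha)$. The worst-case orders are as follows.

| Loads | Domain | Excess cost at $\alpha=0$ | Mean square control error, until it reaches order one |
|---|---|---|---|
| square integrable | any $m$ | $n^{-2/3}$ | $\alpha^{-3/2}n^{-1}$ |
| bounded | $m\ge3$ | $n^{-2/3}$ | $\alpha^{-3/2}n^{-1}$ |
| bounded | $m=1$ | $n^{-3/4}$ | $\alpha^{-4/3}n^{-1}$ |
| bounded | $(0,1)^2$, $L/\gamma<4$ | $n^{-2/3}(\log n)^{-1/3}$ | $\alpha^{-3/2}\ell^{-1/2}n^{-1}$ |
| bounded | $(0,1)^2$, $L/\gamma\ge4$ | $n^{-2/3}(\log n)^{-\frac23\sqrt{\gamma/L}+o(1)}$ | $\alpha^{-3/2}\ell^{-\sqrt{\gamma/L}+o(1)}n^{-1}$ |

The upper bounds are attained by plain Monte Carlo, with no tuning. The lower bounds apply to all estimators, on instances that may depend on $n$ and $\alpha$.

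The unit square, which is the domain of the numerical example of Römisch and Surowiec, is the delicate case. A fine-scale fluctuation of the medium adds noise to the gradient, but it also adds curvature to the objective at each of about $\log n$ coarser scales. A concentration of the adjoint gradient can partly offset this gain, and Astala's theorem [1] determines by how much.

Several tools are borrowed. The quantity $\mathcal N(\lambda)$ below is a variant of the effective dimension in ridge regression [3]. Gradient errors are also measured in a smoother Hilbert space in [10]. The lower bounds combine Assouad's method [14] with the coated spheres of Hashin and Shtrikman [5] and the radial example of Meyers [8].

Section 2 introduces the problem and a growth estimate that does not involve $\alpha$. Section 3 reduces the Monte Carlo error to $\mathcal N(\lambda)$, and Section 4 estimates this quantity on the square. Section 5 states the main result. Section 6 constructs the examples that prove its sharpness.

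## 2. PDE constrained optimization under uncertainty

Let $D\subset\mathbb R^m$ be a bounded Lipschitz domain and $H=L^2(D)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H^1_0(D)$ with $\|v\|_V=\|\nabla v\|$, and let $V^\star$ be its dual with norm $\|\cdot\|_\star$. The Dirichlet eigenvalues of $D$ satisfy $\mu_j\ge cj^{2/m}$.

Let $P$ be a Borel probability measure on a metric space $\Xi$. Let $b$ be a measurable field of symmetric matrices on $D\times\Xi$ with
$$\gamma I\le b(x,\xi)\le LI,\qquad 0<\gamma<L,\qquad \kappa:=\sqrt{L/\gamma}.$$
We write $S(\xi):V^\star\to V$ for the inverse of $-\operatorname{div}(b(\cdot,\xi)\nabla\,\cdot)$. A local weak solution of the homogeneous equation is called *$b$-harmonic*.

For $\alpha\in[0,1]$ we consider
$$\min\Big\{F_P(z)=\int_\Xi f(z,\xi)\,dP(\xi):z\in Z_{\rm ad}\Big\},\qquad f(z,\xi)=\tfrac12\|S(\xi)(z+g(\xi))-\tilde u\|^2+\tfrac\alpha2\|z\|^2.\tag{1}$$
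Here $Z_{\rm ad}$ is a nonempty closed convex subset of the unit ball of $H$, and $\|\tilde u\|\le1$. An instance belongs to the class $\mathcal C_2$ if $\int\|g\|_\star^2\,dP\le1$. It belongs to $\mathcal C_\infty$ if $\|g\|_\star\le1$ almost surely. Other bounds on the data are covered by scaling $(z,g,\tilde u)$.

Constants $c,C>0$ depend only on $D,\gamma,L$ and, where they occur, on exponents $q$ and $\beta$. The symbol $\asymp$ denotes two-sided bounds with such constants.

The Hessian of $F_P$ is $T+\alpha$, where $T=\int S(\xi)^2\,dP(\xi)$ acts on $H$.

**Lemma 1.** *For $z\in H$, $w\in V$ and $\lambda>0$,*
$$\|z\|_\star^2\le L\|z\|\,(z,Tz)^{1/2},\qquad (w,(T+\lambda)^{-1}w)\le\frac{L}{2\sqrt\lambda}\|w\|_V^2.\tag{2}$$

*Proof.* For every $\xi$,
$$\|z\|\,\|S(\xi)z\|\ge(z,S(\xi)z)=\sup_{v\in V}\Big\{2(z,v)-\int_D b\nabla v\cdot\nabla v\Big\}\ge L^{-1}\|z\|_\star^2.$$
Integration and Jensen's inequality give the first estimate. It implies $\|z\|_\star^2\le\frac L{2\sqrt\lambda}(z,(T+\lambda)z)$, and the second estimate follows by duality. ∎

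In particular, $F_P$ is strictly convex even for $\alpha=0$. Thus (1) has a unique solution $z(P)$, with optimal value $v(P)$. The residual and the adjoint state at this solution are
$$r(\xi)=S(\xi)(z(P)+g(\xi))-\tilde u,\qquad p(\xi)=S(\xi)r(\xi).$$
We have $\|p\|_V\le C\|r\|$. Moreover, $\int\|r\|^2dP\le C$ in $\mathcal C_2$, and $\|r\|\le C$ almost surely in $\mathcal C_\infty$. For $0<\lambda\le1$ we set
$$\mathcal N(\lambda)=\int_\Xi\big(p,(T+\lambda)^{-1}p\big)\,dP.$$

## 3. Monte Carlo approximations

Let $P_n$ be the empirical measure of $n$ independent samples from $P$. The solution $z(P_n)$ is unique, and it is measurable by the usual selection theorems.

**Proposition 2.** *For every instance in $\mathcal C_2$ and every $\lambda\in(0,1]$ with $\lambda\ge\alpha$,*
$$\mathbb E\big[F_P(z(P_n))-v(P)\big]+\big(v(P)-\mathbb E[v(P_n)]\big)\le\frac{4\mathcal N(\lambda)+C}{n}+\lambda-\alpha.$$
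*Both terms on the left are nonnegative.*

*Proof.* Put $\delta=z(P_n)-z(P)$, so that $\|\delta\|\le2$. Define
$$E=F_P(z(P_n))-v(P),\qquad E'=F_{P_n}(z(P))-v(P_n)\ge0.$$
Then $\mathbb E[E']=v(P)-\mathbb E[v(P_n)]$, and the optimality of $z(P)$ gives $E\ge\frac12(\delta,(T+\alpha)\delta)$. Let $T_n=\int S^2dP_n$ and $\eta=\int p\,d(P-P_n)$. Expanding both quadratic functionals at $z(P)$ yields
$$E+E'=(\eta,\delta)+\tfrac12(\delta,(T-T_n)\delta).$$
The first term is at most
$$2(\eta,(T+\lambda)^{-1}\eta)+\tfrac18(\delta,(T+\lambda)\delta)\le2(\eta,(T+\lambda)^{-1}\eta)+\tfrac14E+\tfrac12(\lambda-\alpha).$$
Let $\zeta$ be the norm of $T-T_n:V^\star\to V$. By (2), the second term is at most
$$\tfrac12\zeta\|\delta\|_\star^2\le L\zeta(\delta,T\delta)^{1/2}\le2L^2\zeta^2+\tfrac14E.$$
Hence
$$E+E'\le4(\eta,(T+\lambda)^{-1}\eta)+\lambda-\alpha+4L^2\zeta^2.$$
By independence, $\mathbb E(\eta,(T+\lambda)^{-1}\eta)\le\mathcal N(\lambda)/n$.

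The operator $S(\xi)^2:V^\star\to V$ factors through the embedding $V\to V^\star$, whose singular values are $\mu_j^{-1}$. It is therefore bounded, uniformly in $\xi$, in the Schatten class with exponent $\max\{2,m\}$. Schatten classes with finite exponent at least $2$ have type 2 [13]. Thus the mean of $n$ independent copies of a bounded random element has mean square error $O(1/n)$ in the Schatten norm. This gives $\mathbb E[\zeta^2]\le C/n$. ∎

For an $H$-valued random element $w$, write $\Sigma_w=\int w\otimes w\,dP$ and
$$X_w=(T+\lambda)^{-1/2}\Sigma_w(T+\lambda)^{-1/2}.$$
Then $\mathcal N(\lambda)=\operatorname{tr}X_p$. In $\mathcal C_\infty$ we have $(z,p)^2=(Sz,r)^2\le C\|Sz\|^2$. Hence $\Sigma_p\le CT$, and
$$0\le X_p\le C\qquad\text{in }\mathcal C_\infty.\tag{3}$$

**Proposition 3.** *In $\mathcal C_2$ we have $\mathcal N(\lambda)\le C\lambda^{-1/2}$. In $\mathcal C_\infty$ with $m=1$ we have $\mathcal N(\lambda)\le C\lambda^{-1/3}$.*

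*Proof.* The first claim follows from (2). For the second, project onto the first $N$ Dirichlet eigenfunctions. This shows that the eigenvalues of $\Sigma_p$ beyond the $N$-th sum to at most $C\mu_{N+1}^{-1}\le CN^{-2}$. The $j$-th eigenvalue of $X_p$ is at most $\lambda^{-1}$ times that of $\Sigma_p$. With (3) we obtain $\mathcal N(\lambda)\le CN+CN^{-2}/\lambda$. Take $N=\lceil\lambda^{-1/3}\rceil$. ∎

## 4. Properties of the adjoint states in the plane

In this section $m=2$ and $\ell=\ell(\lambda)=\log(e/\lambda)$. For a square $Q$, the concentric square with $t$ times its side is denoted by $tQ$.

We use the following form of Astala's theorem [1], [7], [2, Chapters 13, 14 and 16]. If $2<q<2\kappa/(\kappa-1)$ and $y\in H^1(3Q)$ is $b$-harmonic, then
$$\Big(\frac1{|Q|}\int_Q|\nabla y|^q\Big)^{1/q}\le C\Big(\frac1{|Q|}\int_{3Q}|\nabla y|^2\Big)^{1/2}.\tag{4}$$

Suppose that $-\operatorname{div}(b\nabla u)=r$ in $3Q$, where $Q$ has side $\rho$. Let $u^Q$ be the $b$-harmonic function in $3Q$ with the boundary values of $u$. The energy estimate and Poincaré's inequality give
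$$\|u-u^Q\|_{L^2(3Q)}+\rho\|\nabla(u-u^Q)\|_{L^2(3Q)}\le C\rho^2\|r\|_{L^2(3Q)}.\tag{5}$$

**Lemma 4.** *If $D=(0,1)^2$ and $2<q<2\kappa/(\kappa-1)$, then $\|\nabla S(\xi)r\|_{L^q(D)}\le C\|r\|$ for all $r\in H$.*

*Proof.* Extend $u=S(\xi)r$ and $r$ to the plane by odd reflection. The reflected coefficient has the same ellipticity bounds. Put $U_j=\sum_Q1_Q\nabla u^Q$, where $Q$ runs through the dyadic subsquares of $D$ with side $2^{-j}$.

If $Q'$ is the parent of $Q$, then $u^Q-u^{Q'}$ is $b$-harmonic in $3Q$. By (4) and (5),
$$\|\nabla(u^Q-u^{Q'})\|_{L^q(Q)}\le C2^{-2j/q}\|r\|_{L^2(3Q')}.$$
Since $q>2$, summation over $Q$ gives $\|U_j-U_{j-1}\|_{L^q}\le C2^{-2j/q}\|r\|$. Also $\|U_0\|_{L^q}\le C\|r\|$, and $U_j\to\nabla u$ in $L^2$ by (5). ∎

The operator $S(\xi)$ is Hilbert–Schmidt on $H$, so $(S(\xi)z)(x)=(G_x,z)$ for a kernel $G_x\in H$. The next lemma is the classical truncation estimate; compare [4].

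**Lemma 5.** *For almost every $x$, the function $G_x$ is nonnegative and $b$-harmonic away from $x$. For $t>0$,*
$$\|\min\{G_x,t\}\|_V^2\le t/\gamma,\qquad\|(G_x-t)_+\|^2\le Ce^{-ct}.\tag{6}$$
*If $\Pi_h$ denotes averaging over the cells of a square mesh of width $h\le1$, then*
$$\|(I-\Pi_h)G_x\|^2\le Ch^2\log(e/h).\tag{7}$$

*Proof.* For almost every $x$, $G_x$ is the limit in $H$ of the functions $u=S(\xi)\varrho\ge0$, where $\varrho$ is the normalized indicator of a shrinking disc around $x$. Testing with $\min\{u,t\}$ gives $\gamma\|\min\{u,t\}\|_V^2\le t$. The Trudinger–Moser inequality then gives $|\{u\ge t\}|\le Ce^{-ct}$. Passing to the limit proves (6), and Caccioppoli's inequality lets us pass to the limit in the equation away from $x$. For (7), take $t=C\log(e/h)$ and apply Poincaré's inequality to the truncated part. ∎

For positive trace class operators put $\Phi(X)=\log\det(I+X)$. We use the following standard facts.

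- $\Phi$ is monotone and subadditive, and $\Phi(KK^*)=\Phi(K^*K)$.
- $\Phi(X)\le\operatorname{tr}X$, and $\Phi(tX)\le t\Phi(X)$ for $t\ge1$.
- Compression to a subspace does not increase $\Phi$.
- $\Phi(X)\le\sum_i\Phi(X_{ii})$ for the diagonal blocks in any orthogonal decomposition (Fischer's inequality).

Set $\Lambda(w)=\Phi(X_w)$. These facts and the Cauchy–Schwarz inequality give
$$\Lambda\Big(\sum_i w_i\Big)\le\sum_i c_i\Lambda(w_i)\quad\text{if }c_i>0,\ \sum_i c_i^{-1}\le1,\tag{8}$$
$$\Lambda(w)\le\int(w,(T+\lambda)^{-1}w)\,dP\le\lambda^{-1}\int\|w\|^2dP,\tag{9}$$
$$\Lambda(w)\le CN\ell\quad\text{if }\|w\|\le C\text{ and }w\text{ takes values in a fixed space of dimension }N.\tag{10}$$

**Proposition 6.** *Let $D=(0,1)^2$ and let the instance belong to $\mathcal C_\infty$. Then*
$$\mathcal N(\lambda)\le C\lambda^{-1/2}\ell^{-\beta},$$
*with $\beta=\frac12$ if $\kappa<2$, and with any $\beta\in[0,1/\kappa)$ if $\kappa\ge2$.*

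*Proof.* Choose $q$ as in Lemma 4. If $\kappa<2$, take $q>4$. If $\kappa\ge2$, then $q<4$, and we take $q$ so large that $1-2/q>\beta$. Fix an integer $k_*\ge0$ with $2^{k_*}\asymp\ell^{2/q}$. By Proposition 3 we may assume that $\lambda$ is small. By (3), $\mathcal N(\lambda)\le C\Lambda(p)$.

Let $\rho_j=3^j\lambda^{1/5}$, and let $J$ be the largest index with $\rho_J\le\lambda^{1/7}$. Then $J\asymp\ell$. For each $j$ there are $9^j$ grids of open squares with side $\rho_j$ and vertices in $\rho_0\mathbb Z^2$. We estimate $\Lambda(p)$ using one grid, of side $\rho=\rho_j$ with $j<J$, and average over the grids at the end.

*Step 1: Decomposition of $p$.* Call a square $Q$ of the grid *inner* if $3Q\subset D$. For such $Q$, let $c_Q$ be the mean of $p^Q$ over $3Q$, and put
$$y_Q=p^Q-c_Q,\qquad a_Q=\frac1{|3Q|}\int_{3Q}|\nabla p|^2.$$
Since $p^Q$ minimizes the energy,
$$\rho^{-2}\|y_Q\|^2_{L^2(3Q)}+\|\nabla y_Q\|^2_{L^2(3Q)}\le C\rho^2a_Q.\tag{11}$$
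Let $k(Q,\xi)$ be the least integer $k\ge0$ with $a_Q\le2^{k+1}$. With sums over inner squares, write
$$p=\sum_{k=0}^{k_*}w_k+w_*+\sum_Qc_Q1_Q+\sum_Q(p-p^Q)1_Q+w_\partial,$$
$$w_k=\sum_{k(Q,\xi)=k}y_Q1_Q,\qquad w_*=\sum_{k(Q,\xi)>k_*}y_Q1_Q.$$
Here $w_\partial$ is the restriction of $p$ to the remaining squares.

By (10), the piecewise constant term has $\Lambda\le C\ell\rho^{-2}\le C\ell\lambda^{-2/5}$. By (5) and (9), the next term has $\Lambda\le C\rho^4/\lambda\le C\lambda^{-3/7}$.

At most $C/\rho$ of the remaining squares meet $D$. Subdivide them into squares of side $h\asymp(\rho\lambda)^{1/4}$, and split $p$, extended by zero, into its averages on these squares and the remainder. Then (10), (9) and Poincaré's inequality give
$$\Lambda(w_\partial)\le C\ell\rho h^{-2}+Ch^2/\lambda\le C\ell\lambda^{-3/7}.$$

For $w_*$, Jensen's inequality, Lemma 4 and (11) give
$$\sum_Q\|\nabla w_*\|^2_{L^2(Q)}\le C2^{k_*(1-q/2)}\sum_Q\rho^2a_Q^{q/2}\le C\ell^{2/q-1}.\tag{12}$$
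On each inner square, project $w_*$ onto the Neumann cosine polynomials of degree at most $\nu=\lceil\rho\lambda^{-1/4}\rceil$ in each variable. The projection does not increase the Dirichlet integral. Its total squared error is at most $\lambda^{1/2}$ times the left side of (12).

The polynomials vanishing on $\partial Q$ form a subspace of codimension at most $4(\nu+1)$. Split the projection into its component in this subspace and a remainder orthogonal to it for the Dirichlet form. The first components add up to an element of $V$ whose squared norm is bounded by (12), so (2) and (9) apply. The remainders add up to a bounded element of a fixed space of dimension at most $C\rho^{-2}\nu\le C\lambda^{-9/20}$, so (10) applies. Thus
$$\Lambda(w_*)\le C\lambda^{-1/2}\ell^{2/q-1}+C\ell\lambda^{-9/20}.$$
Collecting the terms by (8), we obtain
$$\Lambda(p)\le C\sum_{k=0}^{k_*}(k+1)^2\Lambda(w_k)+C\lambda^{-1/2}\ell^{2/q-1}.\tag{13}$$

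*Step 2: Weighted Hessians.* Let $M(x,\xi)$ be the supremum of the means of $|\nabla p|^21_D$ over open squares containing $x$. Put $\vartheta_0=1$ and $\vartheta_k=1_{\{M>2^k\}}$ for $k\ge1$. These weights do not depend on the grid. If $k(Q,\xi)=k$, then $\vartheta_k=1$ on $3Q$. Lemma 4 and the maximal theorem in $L^{q/2}$ give $\int_D\vartheta_k\le C2^{-kq/2}$.

Define $T_k=\int S\vartheta_kS\,dP\le T$. By (7), for $i\in\mathbb N$,
$$\operatorname{tr}\big((I-\Pi_{1/i})T_k\big)=\int_\Xi\int_D\vartheta_k\|(I-\Pi_{1/i})G_x\|^2\,dx\,dP\le C2^{-kq/2}\,i^{-2}\log(ei).$$
Likewise $\operatorname{tr}T_k\le C2^{-kq/2}$. Since $\Pi_{1/i}$ has rank $i^2$, the $j$-th eigenvalue of $T_k$ is at most $C2^{-kq/2}j^{-2}\log(ej)$. Use $\sum_j\log(1+t/j^2)\le\pi\sqrt t$ for the indices $j\le1/\lambda$, and $\log(1+t)\le t$ for the others. This gives
$$\Phi(T_k/\lambda)\le C2^{-kq/4}(\ell/\lambda)^{1/2}.\tag{14}$$

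*Step 3: Local Hessians.* Fix $k$. For any square $Q$ and $U=Q\cap D$, define $B_Q$ on $L^2(U)$ by
$$(z,B_Qz)=\int_\Xi\inf\Big\{\int_U\vartheta_kv^2:\ v\in H^1(U),\ -\operatorname{div}(b\nabla v)=z\text{ in }U\Big\}\,dP.$$
No boundary condition is imposed on $v$. The infimum is the squared distance of $\vartheta_kSz$ from a linear subspace of $L^2(U)$, so this is a quadratic form.

Restricting solutions to smaller sets shows that $\bigoplus_QB_Q\le T_k$ on every grid. It also shows that $\bigoplus_{i=1}^9B_{Q_i}\le B_{3Q}$, where $Q_1=Q,Q_2,\dots,Q_9$ are the grid squares tiling $3Q$. Hence, with $\Gamma(Q)=\Phi(B_Q/\lambda)$,
$$\Delta(Q):=\Gamma(3Q)-\sum_{i=1}^9\Gamma(Q_i)\ge0.$$

Let $\bar\Gamma_j\le\Phi(T_k/\lambda)$ be the mean of $\sum_Q\Gamma(Q)$ over the $9^j$ grids of side $\rho_j$. The corresponding mean of $\sum_Q\Delta(Q)$ equals $9(\bar\Gamma_{j+1}-\bar\Gamma_j)$. These means telescope. Averaging also over $j=0,\dots,J-1$, we find
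$$\operatorname{mean}\sum_Q\Delta(Q)\le\frac9J\,\Phi(T_k/\lambda).\tag{15}$$

*Step 4: The increments control $w_k$.* Let $Q$ be inner, let $z\in L^2(Q)$ be extended by zero, and let $v\in H^1(3Q)$ solve $-\operatorname{div}(b\nabla v)=z$ in $3Q$. Choose a cutoff $\phi$ that equals $1$ on $\frac53Q$, is supported in $\frac73Q$, and has $|\nabla\phi|\le C/\rho$. Test the equation for $v$ with $\phi y_Q$ and the equation for $y_Q$ with $\phi v$. Subtraction gives
$$(z,y_Q)=\int b\,(y_Q\nabla v-v\nabla y_Q)\cdot\nabla\phi.$$
The function $v$ is $b$-harmonic in $3Q\setminus\overline Q$. Caccioppoli's inequality and (11) therefore yield
$$(z,y_Q)^2\le Ca_Q\int_{3Q\setminus Q}v^2.$$
If $k(Q,\xi)=k$, the right side is at most $C2^k\int_{3Q\setminus Q}\vartheta_kv^2$. Also, $v|_Q$ is admissible in the definition of $B_Q$. Taking the infimum over $v$ and integrating gives
$$(z,B_{3Q}z)\ge(z,B_Qz)+c2^{-k}(z,\Sigma^Qz),\qquad z\in L^2(Q),\tag{16}$$
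where $\Sigma^Q$ is the compression of $\Sigma_{w_k}$ to $L^2(Q)$.

Put $\Omega=\lambda+\bigoplus_iB_{Q_i}$. Then
$$\Delta(Q)=\Phi\Big(\Omega^{-1/2}\Big(B_{3Q}-\bigoplus_iB_{Q_i}\Big)\Omega^{-1/2}\Big).$$
The subspace $L^2(Q)$ is invariant under $\Omega$. Compressing to it and using (16), we get
$$\Phi\big((\lambda+B_Q)^{-1/2}\Sigma^Q(\lambda+B_Q)^{-1/2}\big)\le C2^k\Delta(Q).$$
Since $T\ge\bigoplus_QB_Q$, monotonicity and Fischer's inequality bound $\Lambda(w_k)$ by the sum of the left sides over all inner squares. By (14) and (15),
$$\operatorname{mean}\Lambda(w_k)\le C2^{k(1-q/4)}(\lambda\ell)^{-1/2}.$$

Finally, average (13) over the grids. If $q>4$, the series in $k$ converges and $\Lambda(p)\le C(\lambda\ell)^{-1/2}$. If $q<4$, we obtain
$$\Lambda(p)\le C(k_*+1)^2\lambda^{-1/2}\ell^{2/q-1}\le C\lambda^{-1/2}\ell^{-\beta}.\qquad∎$$

## 5. Main result

Let $\psi$ be either $\lambda\mapsto\lambda^{-1/3}$ or one of the functions
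$$\psi_\beta(\lambda)=\lambda^{-1/2}\log(e/\lambda)^{-\beta},\qquad0\le\beta\le\tfrac12.$$
Each is decreasing on $(0,1]$, with $\psi(1)=1$. Define $\varepsilon_n$ by $\psi(\varepsilon_n)=n\varepsilon_n$, and put $\lambda_n=\max\{\alpha,\varepsilon_n\}$. Then
$$\frac{\psi(\lambda_n)}n=\min\Big\{\varepsilon_n,\frac{\psi(\alpha)}n\Big\},\qquad\frac{\psi(\lambda_n)}{n\lambda_n}=\min\Big\{1,\frac{\psi(\alpha)}{n\alpha}\Big\},$$
with $\psi(0)=\infty$. We have $\varepsilon_n=n^{-3/4}$ for $\psi=\lambda^{-1/3}$, and $\varepsilon_n\asymp n^{-2/3}\log(en)^{-2\beta/3}$ for $\psi=\psi_\beta$.

We call $\psi$ an *upper order* for a class if, for all its instances, all $n$ and all $\alpha\in[0,1]$,
$$\mathbb E\big[F_P(z(P_n))-v(P)\big]\le C\frac{\psi(\lambda_n)}n,\qquad\mathbb E\|z(P_n)-z(P)\|^2\le C\frac{\psi(\lambda_n)}{n\lambda_n}.\tag{17}$$

We call $\psi$ a *lower order* if, for all $n$ and $\alpha\in[0,1]$, the class contains a finite family of instances, differing only in $P$, such that every estimator $\hat z:\Xi^n\to Z_{\rm ad}$ satisfies
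$$\max_P\mathbb E\big[F_P(\hat z)-v(P)\big]\ge c\frac{\psi(\lambda_n)}n,\qquad\max_P\mathbb E\|\hat z-z(P)\|^2\ge c\frac{\psi(\lambda_n)}{n\lambda_n}.\tag{18}$$

**Theorem 7.** *In each of the following cases, $\psi$ is both an upper and a lower order:*

1. *$\mathcal C_2$, any $m$, and $\psi=\psi_0$;*
2. *$\mathcal C_\infty$, $m\ge3$, and $\psi=\psi_0$;*
3. *$\mathcal C_\infty$, $m=1$, and $\psi=\lambda^{-1/3}$;*
4. *$\mathcal C_\infty$, $D=(0,1)^2$, $\kappa<2$, and $\psi=\psi_{1/2}$.*

*For $\mathcal C_\infty$, $D=(0,1)^2$ and $\kappa\ge2$, the function $\psi_\beta$ is an upper order if $\beta<1/\kappa$. It is a lower order if $\beta>1/\kappa$ or $\beta=\frac12$.*

*The lower bounds hold with $\tilde u=0$, box constraints and finite $\Xi$. In cases 1–4 they hold with scalar coefficients.*

*Proof of the upper bounds.* Propositions 3 and 6 give $\mathcal N\le C\psi$. Apply Proposition 2 with $\lambda=\lambda_n$, noting that $\lambda_n-\alpha\le\psi(\lambda_n)/n$. This proves the first estimate in (17). If $\alpha\ge\varepsilon_n$, the second follows from
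$$\tfrac\alpha2\|z(P_n)-z(P)\|^2\le F_P(z(P_n))-v(P).$$
Otherwise it follows from the boundedness of $Z_{\rm ad}$. ∎

The lower bounds are proved in Section 6.

**Remark.** In $\mathcal C_2$, the proof of Proposition 2 shows that
$$v(P_n)=\int f(z(P),\cdot)\,dP_n-E',\qquad E'\ge0,\qquad\mathbb E[E']\le Cn^{-2/3},$$
uniformly in $\alpha$. Thus the central limit theorem for optimal values in [11] persists at $\alpha=0$ whenever $f(z(P),\cdot)$ is square integrable. The optimal value still fluctuates at the scale $n^{-1/2}$, while the computed control is suboptimal by only $O(n^{-2/3})$ in mean.

## 6. Illustrating examples

### 6.1. Construction

Put $b_0=\sqrt{\gamma L}$, $\tilde u=0$ and $Z_{\rm ad}=\{z\in H:|z|\le|D|^{-1/2}\text{ a.e.}\}$. Fix a cube $Q_0$ with closure in $D$, and let $Q_1=\frac1{10}Q_0$. Choose $u_0\in C_c^\infty(D)$ equal to $c_0x_1$ near $\overline{Q_0}$, and put
$$r_0=-b_0\Delta u_0,\qquad g_0=-b_0\Delta r_0.$$
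We take $c_0>0$ so small that $\|g_0\|_\star\le1$. All our coefficients equal $b_0I$ outside $Q_0$. Since $r_0$ vanishes near $\overline{Q_0}$, we always have $S(\xi)g_0=r_0$.

A *coated ball* is the scalar coefficient equal to $b_0s_1$ for $|x|<\frac12$, to $b_0s_2$ for $\frac12<|x|<1$, and to $b_0$ outside, where
$$s_2=\frac1{1-m\nu},\qquad s_1=s_2\,\frac{1-\nu-(m-1)2^m\nu}{1-\nu+2^m\nu}.$$
Fix $\nu>0$ so small that its values lie in $[\gamma,L]$, and let
$$w(x)=\nu x_1\big(\min\{|x|^{-m},2^m\}-1\big)_+.$$
The function $x_1+w$ is harmonic in each of the three regions, and its flux is continuous across both spheres. So it is $b$-harmonic, and the ball leaves a linear field unchanged outside itself.

Since $w$ is not harmonic in the unit ball, there is a smooth $\chi$, compactly supported in that ball, with $\int(\Delta\chi)^2=1$ and $\int w\Delta\chi>0$. Divide $Q_1$ into $N\asymp h^{-m}$ cells of side $2h$, with $h\le\frac18$ and centres $x^i$. Put
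$$w_i=c_0h\,w\Big(\frac{x-x^i}h\Big),\qquad e_i=h^{-m/2}(\Delta\chi)\Big(\frac{x-x^i}h\Big).$$
The $e_i$ are orthonormal and have mean zero on each cell. Poincaré's inequality gives
$$\|S(\xi)z\|_V\le Ch\|z\|\qquad\text{for }z\in\operatorname{span}\{e_i\}.\tag{19}$$

A scenario is a triple $\xi=(I,\sigma,\omega)$, consisting of a set $I$ of active cells, a sign $\sigma$, and $\omega\in\{0,1\}^I$. Cell $i\in I$ carries a coated ball of radius $h$ if $\omega_i=1$. Each cell is active with the same probability $\pi$. We use three models, each with an amplitude $K\ge1$.

**Model I.** All cells are active, the background coefficient is $b_0$, and $g=\sigma g_0$. Here $\pi=K=1$.

**Model II.** The background is $b_0$, $\pi=h^2$ and $K=1/h$. With probability $\pi$, all cells are active and $g=K\sigma g_0$. Otherwise $I=\emptyset$ and $g=0$.

**Model III** ($m=2$). Let $R$ be one third of the side of $Q_0$. Group the cells into squares of side $d$, where $\sqrt h\le d\le R/5$. Choose one of these squares uniformly at random and activate its cells, so that $\pi\asymp d^2$. Let $y$ be its centre. In the annulus $d<|x-y|<R$, the background has eigenvalue $L$ in the radial direction and $\gamma$ in the tangential direction. Elsewhere it is $b_0$. The load is $g=\sigma g_0$.

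For this background, $Sr_0$ equals $u_0$ outside $B(y,R)$. Inside, it equals
$$c_0y_1+c_0(x_1-y_1)\big(\max\{|x-y|,d\}/R\big)^{1/\kappa-1}.$$
Indeed, $L\kappa^{-2}=\gamma$ gives the equation in the annulus, and $L/\kappa=b_0$ gives continuity of the flux. On the active square the gradient is therefore amplified by $K=(d/R)^{1/\kappa-1}$.

Models I and III belong to $\mathcal C_\infty$, and Model II belongs to $\mathcal C_2$. In each model,
$$S(\xi)^2g(\xi)=\sigma\Big(u_I+K\sum_{i\in I}\omega_iw_i\Big),\tag{20}$$
where $u_I$ depends only on $I$.

**Lemma 8.** *The mean over $I$ of $\max_\omega N^{-1}\sum_i\|S(\xi)e_i\|^2$ is at most $C\varphi(h)$, where:*

- *in Model I, $\varphi(h)$ is $h^3$, $h^4\log(e/h)$ or $h^4$, for $m=1$, $m=2$ or $m\ge3$, respectively;*
- *in Model II, $\varphi(h)=h^4$;*
- *in Model III with $d^{-2}\asymp\log(e/h)$, $\varphi(h)=h^4\log(e/h)^{2(\beta-1/\kappa)}$ for any fixed $\beta>1/\kappa$.*

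*Proof.* By (19), the $j$-th singular value of $S(\xi):\operatorname{span}\{e_i\}\to H$ is at most $Ch\mu_j^{-1/2}$. Hence $\sum_i\|Se_i\|^2\le Ch^2\sum_{j\le N}j^{-2/m}$, which settles Model I.

In Model II, if $I=\emptyset$, then $Se_i=-b_0^{-1}h^{2-m/2}\chi((x-x^i)/h)$, which has norm $Ch^2$. On the complementary event, of probability $h^2$, we use (19).

In Model III, first let $|x^i-y|>2d$. The ball $B=B(x^i,\sqrt h)$ lies in the annulus, and $|\nabla^jb|\le C_jh^{-j/2}$ there. For $\|z\|\le1$, split $u=Sz$ on $B$ into $u_1\in H^1_0(B)$ and a $b$-harmonic function $u_2$. Standard regularity estimates, rescaled to $B$, give
$$\|\nabla^2u_1\|_{L^2(B)}\le C,\qquad\sup_{\frac12B}|\nabla^2u_2|\le Ch^{-1}\|\nabla u_2\|_{L^2(B)}\le Ch^{-1}.$$
So the $L^2$ norm of $\Delta u$ on cell $i$ is at most $C$. Integration by parts gives $|(e_i,Sz)|\le Ch^2$, that is, $\|Se_i\|\le Ch^2$.

The other cells lie in $B(y,3d)$. They contribute $\int_D\sum_i(e_i,G_x)^2\,dx$ to $\sum_i\|Se_i\|^2$. By (7), the part with $x\in B(y,5d)$ is at most $Cd^2h^2\log(e/h)\le Ch^2$. For the other $x$, we use Poincaré's and Caccioppoli's inequalities, and then (6) with $t=C\log(e/d)$:
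$$\sum_i(e_i,G_x)^2\le Ch^2\|\nabla G_x\|^2_{L^2(B(y,3d))}\le Ch^2d^{-2}\|G_x\|^2_{L^2(B(y,4d))}\le Ch^2\log^2(e/d).$$
Altogether $N^{-1}\sum_i\|Se_i\|^2\le Ch^4\log^2(e/d)\le C\varphi(h)$. ∎

### 6.2. Proof of the lower bounds in Theorem 7

Use Model II in case 1. Use Model I in cases 2–4 and for $\beta=\frac12$. Use Model III for $1/\kappa<\beta<\frac12$. Let $\epsilon\in(0,1)$ be a small number, to be fixed at the end. No constant below depends on it.

*Choice of parameters.* Define $\lambda_*\le\varepsilon_n$ by $\epsilon^2\psi(\lambda_*)=n\lambda_*$, and put $\lambda=\max\{\alpha,\lambda_*\}\le\lambda_n$. Choose $h$, and $d$ in Model III, as in Lemma 8 and with $\varphi(h)\asymp\lambda$. In every case,
$$K^2\pi h^2\asymp\lambda\psi(\lambda).$$
For Model III this uses $K^2\pi\asymp d^{2/\kappa}\asymp\log(e/\lambda)^{-1/\kappa}$. Set
$$\delta=\frac{\epsilon}{\sqrt{n\pi}},\qquad\tau=\tfrac12\pi K\delta,\qquad s=\frac{\tau h}\lambda.$$
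Then
$$s^2\asymp\frac{\epsilon^2\psi(\lambda)}{n\lambda}.\tag{21}$$
Thus $s\le C$, and $s\ge c$ if $\lambda>\alpha$. Consequently,
$$\min\{1,\tau h/\alpha\}\le Cs.\tag{22}$$
In each model, $\delta=2s\lambda/(h\pi K)\le C\varphi(h)/(h\pi K)\le Ch$. Also $\pi\ge ch^2$, so $\delta\le C\epsilon/h$. Hence $\delta^2\le C\epsilon$, and $\delta\le\frac12$ for small $\epsilon$.

*The distributions.* For $\theta\in\{-1,1\}^N$ define $P_\theta$ as follows. The set $I$ has the law prescribed by the model, and $\sigma$ is an independent uniform sign. Given $(I,\sigma)$, the signs $\eta_i=\sigma(1-2\omega_i)$, $i\in I$, are independent with means $\delta\theta_i$. Write $F_\theta$ and $T_\theta$ for the corresponding objective and operator $T$. Put
$$W_\theta=\sum_i\theta_iw_i,\qquad e_\theta=N^{-1/2}\sum_i\theta_ie_i.$$
Then $\|W_\theta\|\asymp(e_\theta,W_\theta)\asymp h$, $\|e_\theta\|=1$ and $\|e_\theta\|_{L^\infty}\le C$. By (20),
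$$F_\theta(z)-F_\theta(0)=\tfrac12(z,(T_\theta+\alpha)z)-\tau(z,W_\theta).\tag{23}$$
From now on $\theta$ is uniformly distributed, and $\mathbb E$ also averages over $\theta$.

*What knowledge of $\theta$ gains.* Given one scenario, the $\theta_i$ are independent. Their conditional means are $\delta\eta_i$ for $i\in I$ and $0$ otherwise. Separating variance and mean, and using Lemma 8 and (19), we obtain
$$\mathbb E(e_\theta,T_\theta e_\theta)\le C\varphi(h)+C\delta^2h^2\le C\lambda.$$
For a small constant $c_1$, the control $c_1se_\theta$ is feasible. Insert it in (23) and use $\tau h=\lambda s$. After decreasing $c_1$ if necessary, we get
$$\mathbb E\big[F_\theta(0)-v(P_\theta)\big]\ge c_2\lambda s^2.\tag{24}$$

*What an estimator gains.* Given all $n$ samples, the conditional mean of $\theta_i$ is $\bar\theta_i=\tanh(Y_i\operatorname{artanh}\delta)$. Here $Y_i$ is the sum of the observed signs $\eta_i$ over the samples in which cell $i$ is active. We have
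$$\mathbb E[Y_i^2]\le n\pi+(n\pi\delta)^2\le2n\pi,$$
so $\mathbb E[\bar\theta_i^2]\le C\epsilon^2$. Hence the conditional mean $\bar W=\sum_i\bar\theta_iw_i$ of $W_\theta$ satisfies $\mathbb E\|\bar W\|^2\le C\epsilon^2h^2$. For any estimator, (23), the bound $\|\hat z\|\le1$, and (22) give
$$\mathbb E\big[F_\theta(0)-F_\theta(\hat z)\big]\le\mathbb E\Big[\tau(\hat z,\bar W)-\frac\alpha2\|\hat z\|^2\Big]\le C\epsilon\tau h\min\Big\{1,\frac{\tau h}\alpha\Big\}\le C\epsilon\lambda s^2.$$
For small $\epsilon$, comparison with (24) yields
$$\mathbb E\big[F_\theta(\hat z)-v(P_\theta)\big]\ge\tfrac12c_2\lambda s^2.\tag{25}$$

*The control error.* By (23),
$$0\le F_\theta(0)-v(P_\theta)\le\tau(z(P_\theta),W_\theta)-\tfrac\alpha2\|z(P_\theta)\|^2.$$
Together with (22), this gives $\|z(P_\theta)\|\le Cs$. Together with (24), it gives $\mathbb E(z(P_\theta),W_\theta)\ge c_2sh$. Put $\varrho^2=\mathbb E\|\hat z-z(P_\theta)\|^2$. Then
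$$c_2sh\le\mathbb E(z(P_\theta)-\hat z,W_\theta)+\mathbb E(\hat z,\bar W)\le Ch\varrho+C\epsilon h(\varrho+s).$$
So $\varrho\ge cs$ for small $\epsilon$.

Now fix $\epsilon$. Since $\lambda\le\lambda_n$, and both $\psi(\lambda)$ and $\psi(\lambda)/\lambda$ are decreasing, (21), (25) and $\varrho\ge cs$ imply (18). ∎

## 7. Conclusions and future work

For problem (1), the worst-case root mean square error of the controls grows like $\alpha^{-3/4}$, compared with $\alpha^{-1}$ in the estimates based on strong convexity. Without any control cost, Monte Carlo still produces controls whose expected excess cost is $O(n^{-2/3})$. For bounded loads on the square, the logarithmic gain changes character at the ellipticity ratio $4$. This is the ratio at which gradients of solutions cease to be guaranteed fourth-power integrable.

Three questions remain open. For $L/\gamma\ge4$ we have determined the exponent of the logarithm, but not the lower-order factors. For $L/\gamma>4$ our extremal media are anisotropic, and we do not know whether scalar coefficients give the same exponent. Finally, on other planar domains, boundary singularities may reduce the range of $q$ in Lemma 4, so the exponent may also depend on the geometry of $D$.
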